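# A Sharp Heteroskedasticity Threshold for Safe Learning with Time-Series Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian-linear system, training on the states observed between baseline and outcome gives an unbiased predictor that is no worse than ordinary least squares (OLS) at any test point (Karlsson et al., 2022). We determine how far this guarantee extends when the noise is non-Gaussian and its variance may vary with the state by a factor $\kappa$. The answer is governed by the correlation $\rho_\kappa=\sin\phi$, where $\tan\phi-\phi=\pi/(\kappa-1)$. Suppose that a fixed, dimension-free number of canonical correlations between the first and last states reach $\rho_\kappa$. Then every estimator that keeps the guarantee gains almost nothing, in any direction, even when the data are exactly Gaussian. If all canonical correlations are below $\rho_\kappa$, distillation keeps the guarantee and gains in every direction. For homogeneous high-dimensional systems, we find the exact trade-off between efficiency and worst-case harm, and show that distillation with one weight per time step attains it.

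## 1 INTRODUCTION

Longitudinal studies record much more than a baseline and an outcome. The intermediate measurements are privileged information (Vapnik and Vashist, 2009): a learner may train on them, but the fitted model may not use them. Karlsson et al. (2022) proposed LuPTS, which regresses each state on the previous one and composes the fits. In Gaussian-linear systems, they proved that it is unbiased and never worse than OLS, at every sample size.

Noise levels in real series depend on the state. The laboratory values of a sick patient, for example, may fluctuate more than those of a healthy one. This leaves the Markov property and the linear means intact, so one might expect some estimator to keep both the guarantee and most of the gain. We show that this is true only up to an explicit threshold.

**Contributions.** We prove a lower bound for all estimators, linear or not, whose bias is uniformly small relative to the standard error of OLS. Above the threshold, such an estimator cannot be both never worse than OLS and appreciably better, even where LuPTS gains an arbitrarily large factor (Theorem 1). Below the threshold, a time-varying form of distillation achieves both (Theorem 2). We then allow an estimator to be worse than OLS by a factor $H\ge1$. For every $\kappa>1$, $H$ and horizon, we obtain matching bounds for homogeneous systems, including the constant (Theorem 3).

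## 2 PROBLEM SETTING

We observe $m$ independent copies of $(X_1,\dots,X_T,Y)$, with $X_t\in\mathbb R^d$, $Y\in\mathbb R$ and $T\ge2$. They form the rows of $\mathbf X_1,\dots,\mathbf X_T,\mathbf Y$. We write $X_{T+1}=Y$, so that the last transition matrix $A_T$ is a column vector.

**Assumption 1** (Linear system with variance ratio $\kappa$). *The series is Markov. For $t=1,\dots,T$, there are matrices $A_t$ and $\Sigma_t\succeq0$ with*
$$X_{t+1}=A_t^\top X_t+\epsilon_{t+1},\qquad \mathbb E[\epsilon_{t+1}\mid X_t]=0,\qquad \Sigma_t\preceq \mathrm{Cov}(\epsilon_{t+1}\mid X_t)\preceq\kappa\Sigma_t .$$
*The law of $X_1$ is arbitrary, subject to $\mathbb E\,\mathrm{tr}(\mathbf X_1^\top\mathbf X_1)^{-1}<\infty$.*

Let $\mathcal P_\kappa$ be the set of such laws. Put $b_t=A_t\cdots A_T$, $b_{T+1}=1$ and $\xi_t=b_{t+1}^\top\epsilon_{t+1}$. Then
$$Y=\theta^\top X_1+\sum_{t=1}^T\xi_t,\qquad \theta=b_1 .$$
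The OLS estimator is $\hat\theta_{\rm OLS}=U^\top\mathbf Y$, where $U=\mathbf X_1(\mathbf X_1^\top\mathbf X_1)^{-1}$. Its variance at a test point $c\in\mathbb R^d$ is $V_P(c)=\mathrm{Var}_P(c^\top\hat\theta_{\rm OLS})$. An estimator is any Borel function of the data.

**Definition 1.** An estimator $\hat\theta$ is *$(\kappa,H,\eta)$-safe* if, for all $P\in\mathcal P_\kappa$ and all $c$,
$$\mathbb E_P\big(c^\top(\hat\theta-\theta)\big)^2\le H\,V_P(c),\qquad \big|\mathbb E_P\,c^\top(\hat\theta-\theta)\big|\le\eta\sqrt{V_P(c)} .\tag{1}$$

For isotropic Gaussian noise, the Rao–Blackwell argument of Karlsson et al. gives (1) for LuPTS with $H=1$ and $\eta=0$. Their theorem states the consequences for mean squared error (MSE) and average prediction risk. For estimators that commute with linear changes of the baseline features, as OLS and LuPTS do, an MSE guarantee for all laws of $X_1$ is equivalent to the first inequality in (1). This is because a symmetric matrix $K$ with $\mathrm{tr}(BKB^\top)\ge0$ for all invertible $B$ is positive semidefinite.

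We measure efficiency on *Gaussian systems*. In these, $X_1\sim\mathcal N(0,I)$ and the noise terms are independent Gaussians with positive definite covariances. Any other nonsingular covariance of $X_1$ reduces to this case by whitening. For a Gaussian system and a unit vector $c$, define
$$\mathrm{rel}(\hat\theta,c)=\frac{\mathbb E(c^\top(\hat\theta-\theta))^2}{V_P(c)},\qquad \pi_t=\frac{\mathrm{Var}\,\xi_t}{\sum_{t'}\mathrm{Var}\,\xi_{t'}},\qquad \rho_t(c)^2=\mathrm{Var}\,\mathbb E[c^\top X_1\mid X_t].$$
The canonical correlations between $X_1$ and $X_t$ are the square roots of the eigenvalues of $\mathrm{Cov}(\mathbb E[X_1\mid X_t])$. The system is *homogeneous* if, for each $t$, they all equal one number $\rho_t$. This holds, for example, when the noise is isotropic and $A_1,\dots,A_{T-1}$ are multiples of orthogonal matrices.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For a positive random variable $v$, we write $\|f\|_{(v)}^2=\mathbb E[vf^2]$.

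## 3 SAFE LEARNING USING PRIVILEGED TIME SERIES

For $\kappa>1$, let $\tau>0$ solve
$$\tau-\arctan\tau=\frac{\pi}{\kappa-1},\qquad\text{and put}\qquad \rho_\kappa=\frac{\tau}{\sqrt{1+\tau^2}} .$$

### 3.1 Limits On Variance Reduction

To first order, OLS multiplies each noise term $\xi_t$ by the weight $X_1$. The next lemma attaches weights to an arbitrary safe estimator and shows how safety restricts them. All proofs are in the Appendix.

**Lemma 1.** *Let $\kappa>1$, $m\ge2d+2$ and $0<\eta\le(2\kappa)^{-3}$. Fix a Gaussian system and a $(\kappa,H,\eta)$-safe estimator $\hat\theta$. For each $t$ with $\pi_t>0$, there is an $\mathbb R^d$-valued function $w_t$ of $(X_1,\dots,X_t)$ such that, for every unit vector $c$:*

*(i) $\displaystyle\sum_t\pi_t\|c^\top w_t\|_2^2\le\frac m{m-d-1}\,\mathrm{rel}(\hat\theta,c)\le2H$.*

*(ii) $|\mathbb E[f\,c^\top(w_t-X_1)]|\le\Delta_t\|f\|_2$ for every linear function $f$ of $X_t$.*

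*(iii) For all functions $v\in[1,\kappa]$ and $k\in L^4$ of $(X_1,\dots,X_t)$,*
$$\mathbb E[vk\,c^\top w_t]\le\sqrt H\,\|k\|_{(v)}\|c^\top X_1\|_{(v)}+\Delta_t\|k\|_4 .$$

*Here $\Delta_t=C(\sqrt{d/m}+\eta^{1/3}\pi_t^{-1/2})$, and $C$ depends only on $\kappa$ and $H$.*

**Remark 1.** Part (iii) says that the weights used on Gaussian data must already be safe against every variance pattern $v$. The estimator cannot learn the pattern and adapt, because extra variance can be placed on events too rare to appear in a typical sample. Nor can it discard such an event when one occurs, because doing so creates bias.

**Theorem 1.** *For every $\kappa>1$, $T\ge2$ and $\delta>0$, there is an integer $n$ with the following property. Take any Gaussian system, of any dimension $d$, in which at least $n$ canonical correlations between $X_1$ and $X_T$ are at least $\rho_\kappa$. If $m\ge nd$, then every $(\kappa,1,1/n)$-safe estimator satisfies*
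$$\mathrm{rel}(\hat\theta,c)\ge1-\delta\qquad\text{for every unit vector }c .$$

A bounded number of persistent features thus removes the gain on all other features too. For example, let $T=2$, and let $n$ canonical correlations equal $\rho_\kappa$ and the rest be zero. As $m\to\infty$, the MSE of LuPTS relative to OLS tends to $\pi_1+\pi_2n\rho_\kappa^2/d$ (Appendix B). This can be arbitrarily small, while every estimator covered by the theorem has ratio at least $1-\delta$.

### 3.2 Optimality Of Distillation

Let $\Pi_t$ be the orthogonal projection onto the column space of $\mathbf X_t$. Define
$$\mathcal C=\{W\in\mathbb R^{m\times d}: W^\top\Omega W\preceq H\,U^\top\Omega U\ \text{ for all diagonal }\Omega\text{ with }I\preceq\Omega\preceq\kappa I\}.$$

> **Algorithm 1: Distillation with time-varying weights**
>
> 1. Set $W_1=U$.
> 2. For $t=2,\dots,T$, let $W_t(\lambda)=\Pi_tW_{t-1}+\lambda(I-\Pi_t)U$. Set $W_t=W_t(\lambda)$ for the smallest $\lambda\in[0,1]$ with $W_t(\lambda)\in\mathcal C$. If there is none, set $W_t=W_{t-1}$.
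> 3. Return $\hat\theta=W_T^\top\mathbf Y$.

If the same $\lambda$ is used at every step, then $W_T=\lambda U+(1-\lambda)\Pi_T\cdots\Pi_2U$. The output is then $\lambda\hat\theta_{\rm OLS}+(1-\lambda)\hat\theta_{\rm LuPTS}$, which is the distillation estimator of Karlsson et al.

For $\rho\in[0,1]$ and $q=\sqrt{1-\rho^2}$, let $\lambda_H(\rho)$ be the smallest $\lambda\in[0,1]$ satisfying
$$2\sqrt H\,\rho q\,|1-\lambda|\le\tau\,(H-\rho^2-\lambda^2q^2).\tag{2}$$
The real solutions of (2) form an interval containing $1$. For $H=1$ and $\rho<1$,
$$\lambda_1(\rho)=\min\Big\{1,\ \max\Big\{0,\ \frac{2\rho}{\tau\sqrt{1-\rho^2}}-1\Big\}\Big\}.\tag{3}$$

**Theorem 2.** *For all $\kappa\ge1$, $H\ge1$ and every sample size, Algorithm 1 is $(\kappa,H,0)$-safe. If $\kappa>1$, then on every Gaussian system and for every unit vector $c$,*
$$\limsup_{m\to\infty}\mathrm{rel}(\hat\theta,c)\le\sum_{t=1}^T\pi_t\big[\rho_t(c)^2+\bar\lambda_t^2(1-\rho_t(c)^2)\big],\qquad \bar\lambda_t=\sup_{|c'|=1}\lambda_H(\rho_t(c')).$$

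For $\kappa=H=1$, the algorithm always selects $\lambda=0$. So LuPTS itself needs only constant conditional covariances, and not Gaussian noise. For $\kappa>1$, formula (3) gives $\lambda_1(\rho)<1$ exactly when $\rho<\rho_\kappa$. Since $\pi_T>0$, the threshold in Theorem 1 cannot be lowered.

**Corollary 1.** *If all canonical correlations between $X_1$ and $X_T$ are below $\rho_\kappa$, then Algorithm 1 with $H=1$ satisfies $\limsup_m\mathrm{rel}(\hat\theta,c)<1$ for every unit vector $c$.*

On homogeneous systems, the bound in Theorem 2 is the best possible as the dimension grows.

**Theorem 3.** *Fix $\kappa>1$, $H\ge1$, $T$, $(\rho_t)$ and $(\pi_t)$. Consider homogeneous systems with these parameters and $(\kappa,H,\eta)$-safe estimators, along any sequence with $d\to\infty$, $d/m\to0$ and $\eta\to0$. Then*
$$\liminf\frac{\mathrm{MSE}(\hat\theta)}{\mathrm{MSE}(\hat\theta_{\rm OLS})}\ \ge\ \sum_{t=1}^T\pi_t\big[\rho_t^2+\lambda_H(\rho_t)^2(1-\rho_t^2)\big].$$

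**Three regimes.** Take $T=2$ and $H=1$. By (3), the full gain of LuPTS can be kept when $\rho_2/\sqrt{1-\rho_2^2}\le\tau/2$. When this ratio lies between $\tau/2$ and $\tau$, a strict mixture of LuPTS and OLS is optimal. Beyond $\tau$, OLS is optimal. The table gives the boundaries, rounded to two decimals.

| $\kappa$ | Full gain if $\rho_2\le$ | No gain if $\rho_2\ge$ |
|---|---|---|
| 2 | 0.91 | 0.98 |
| 4 | 0.74 | 0.91 |
| 10 | 0.53 | 0.78 |
| 100 | 0.23 | 0.43 |

For longer series and $H=1$, the optimal weight is nonincreasing in $t$, because $\rho_t$ is. Karlsson et al. used distillation to trade bias against variance. Here OLS and LuPTS are both unbiased, and mixing them is optimal because it limits worst-case variance.

## 4 RELATED WORK

The closest work is Karlsson et al. (2022), whose distillation estimator builds on Lopez-Paz et al. (2016). Jung and Johansson (2022) extended the guarantee to latent Gaussian systems. Their kernel formulation contains the product of projections that Algorithm 1 modifies. Neither paper bounds the gain of a general privileged learner.

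The efficiency gain from intermediate variables goes back to Cox (1960). Gupta et al. (2021) compare variances in linear mediation models. Guo and Perković (2022) show that recursive least squares is asymptotically efficient among regular estimators based on the sample covariance, when errors are independent. Somalwar et al. (2026) compare single-step and multi-step predictors asymptotically. These results concern fixed laws, whereas safety is a uniform requirement. In a different setting, Mani et al. (2025) show that an asymptotically harmless use of auxiliary predictions can hurt in finite samples.

Without privileged data, Hansen (2022), Pötscher and Preinerstorfer (2022), and Lei and Wooldridge (2023) study when OLS is best among all unbiased estimators. Bryan et al. (2024) characterize weightings that are guaranteed to improve on it.

Our proofs borrow several ideas. The weights in Lemma 1 come from the projection of Hoeffding (1948). Hiding a moment in a rare event is due to Bahadur and Savage (1956), and our change of measure is in the spirit of Chapman and Robbins (1951). Encoding the past in the fine structure of a state resembles the construction of Shah and Peters (2020). We implement it with dithered rounding, which preserves the linear means exactly.

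## 5 DISCUSSION

The guarantee of LuPTS survives the loss of Gaussianity. Once the noise variance can depend on the state, keeping the guarantee has a price, which we computed exactly for homogeneous high-dimensional systems. When enough features are persistent, the price is the entire gain.

The lower bounds require a guarantee at every test point and uniformly small bias. They do not cover estimators that control only average risk, or whose worst-case bias is comparable to the standard error of OLS. The hard laws are heavy-tailed and depend on $m$, so uniform bounds on higher moments could change the answer.

We have not determined the exact trade-off for non-homogeneous systems. In particular, we leave open the case in which some, but fewer than $n$, canonical correlations reach $\rho_\kappa$. Algorithm 1 takes $\kappa$ as an input, and we do not claim that membership in $\mathcal C$ can be tested in time polynomial in $d$.

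## Appendix

- **A. Proof of Theorem 1.** We extend safety to noise that depends on the whole past, prove Lemma 1, and reduce its constraints to a problem in the plane.
- **B. Proof of Theorem 2.** We verify the safety of Algorithm 1 and bound its limiting risk.
- **C. Proof of Theorem 3.** We apply the planar reduction to homogeneous systems.

## A PROOF OF THEOREM 1

### A.1 Noise That Depends On The Whole Past

**Lemma 2.** *Let $Q$ be a law with $X_1\sim\mathcal N(0,I)$, and let $m\ge d+2$ and $\kappa'<\kappa$. Suppose that, for every history, the conditional law of $X_{t+1}$ given $(X_1,\dots,X_t)$ has a density, mean $A_t^\top X_t$, and covariance between $\Sigma_t\succ0$ and $\kappa'\Sigma_t$. Suppose also that, for $t\ge2$, it depends on $X_1$ only through a finite partition. Then every $(\kappa,H,\eta)$-safe estimator satisfies (1) under $Q$.*

*Proof.* Fix $h>0$ and refine the partition into finitely many cells of probability at most $h$. We build a rounded series that carries a label. The label at time $1$ is the cell of $X_1$.

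Each possible label has its own lattice $o+h\mathbb Z^d$, with independent offsets $o$ uniform on $[0,h)^d$. At the last step the lattices are one-dimensional. Given the rounded history up to time $t$, draw the next state from the kernel of $Q$. Round its coordinates independently and without bias to adjacent points of the lattice of the current label. Append the integer coordinates of the resulting point to the label.

Let $P_\omega$ be the law of this series given all offsets $\omega$. There are countably many labels, so their lattices are almost surely disjoint. For $t\ge2$, the state $X_t$ then determines the cell of $X_1$ and all of $X_2,\dots,X_{t-1}$. Hence $P_\omega$ is Markov.

Rounding preserves conditional means and adds a matrix between $0$ and $h^2I/4$ to each conditional covariance. So for small $h$ and almost every $\omega$, $P_\omega$ belongs to $\mathcal P_\kappa$ and has the same $\theta$ as $Q$.

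Now average over $\omega$. Each rounding then adds independent noise supported in a cube of side $2h$. Call the resulting law of one series $Q_h$. Continuity of translation in $L^1$ and dominated convergence give $Q_h\to Q$ in total variation. Series that start in different cells use independent offsets, so
$$\mathrm{TV}\big(\mathbb E_\omega P_\omega^{\otimes m},\,Q^{\otimes m}\big)\le m^2h+m\,\mathrm{TV}(Q_h,Q)\to0 .$$

Let $u_i$ be the $i$th row of $U$. Under any of these laws,
$$V(c)=\sum_{i,t}\mathbb E\big[(c^\top u_i)^2\,\mathrm{Var}(\xi_{i,t}\mid x_{i,1},\dots,x_{i,t})\big].\tag{4}$$
The factor $(c^\top u_i)^2$ is integrable and its law does not change. The conditional variances are bounded, and rounding changes them by $O(h^2)$. Hence $\mathbb E_\omega V_{P_\omega}(c)=V_{Q_h}(c)\to V_Q(c)$.

Average (1) over $\omega$, using Jensen's inequality for the bias bound, and let $h\to0$. Second moments are lower semicontinuous under convergence in total variation. First moments converge because the second moments stay bounded. ∎

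### A.2 Proof Of Lemma 1

Let $P$ be the Gaussian system. Constants, including those in $O(\cdot)$, depend only on $\kappa$ and $H$. Put $s_t^2=\mathrm{Var}\,\xi_t$ and $\zeta^2=(d+1)/(m-d-1)\le\min\{1,4d/m\}$.

We have $\mathbb E\,U^\top U=I/(m-d-1)$ and $U^\top\mathbf X_1=I$. By exchangeability of the rows,
$$\mathbb E(m\,c^\top u_i)^2=1+\zeta^2,\qquad \|c^\top(mu_i-x_{i,1})\|_2=\zeta .\tag{5}$$
Define
$$w_t(x)=s_t^{-2}\sum_{i=1}^m\mathbb E\big[(\hat\theta-\theta)\,\xi_{i,t}\mid(x_{i,1},\dots,x_{i,t})=x\big].$$

**Part (i).** Let $Z=m^{-1}\sum_{i,t}c^\top w_t(x_{i,1},\dots,x_{i,t})\,\xi_{i,t}$. Its terms are orthogonal, and
$$\mathbb E[Z\,c^\top(\hat\theta-\theta)]=\mathbb EZ^2=\frac1m\sum_ts_t^2\|c^\top w_t\|_2^2 .$$
Thus $\mathbb EZ^2\le\mathbb E(c^\top(\hat\theta-\theta))^2$. Divide by $V_P(c)=\sum_ts_t^2/(m-d-1)$.

**A change of measure.** Fix $t$ and set
$$a=\eta^{1/3},\qquad S=\pi_t^{-1/2},\qquad \nu=\xi_t/s_t,\qquad \Phi=\sqrt m\,c^\top(\hat\theta-\theta)/s_t .$$
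Safety gives $\|\Phi\|_2=O(S)$ and $\mathbb E_P\Phi=O(\eta S)$. Part (i) gives $\|c^\top w_t\|_2=O(S)$. Write $\epsilon_{t+1}=\gamma\nu+\epsilon^\perp$, with $\epsilon^\perp$ independent of $\nu\sim\mathcal N(0,1)$. Then $b_{t+1}^\top\gamma=s_t$ and $b_{t+1}^\top\epsilon^\perp=0$.

Suppose that
$$\ell=1+\frac a{\sqrt m}f\nu+r$$
is a probability density relative to $P$, where $f$ is a function of $(X_1,\dots,X_t)$, $\|f\|_2=O(1)$ and $\|r\|_2=O(a^2/m)$. Then $\chi=\|\ell-1\|_2^2=O(a^2/m)$. With a subscript $i$ denoting evaluation on series $i$,
$$\Big\|\prod_i\ell_i-1-\sum_i(\ell_i-1)\Big\|_2^2=(1+\chi)^m-1-m\chi=O(a^4).$$
Also $\|\sum_ir_i\|_2=O(a^2)$, since $\mathbb Er=0$. By the definition of $w_t$, we have $\mathbb E[\Phi\,m^{-1/2}\sum_if_i\nu_i]=\mathbb E[f\,c^\top w_t]$. Cauchy–Schwarz therefore gives, for independent series with density $\ell$,
$$\mathbb E_\ell\Phi=a\,\mathbb E[f\,c^\top w_t]+O(Sa^2).\tag{6}$$

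**Part (ii).** Let $f=z^\top X_t$ with $\|f\|_2=1$. Replace $A_t$ by $A_t+am^{-1/2}z\gamma^\top$. This is another Gaussian system, in which $\nu$ is shifted by $\mu=af/\sqrt m$. Its density is $\ell=\exp(\mu\nu-\mu^2/2)$, and
$$\|\ell-1-\mu\nu\|_2^2=\mathbb E[e^{\mu^2}-1-\mu^2]=O(a^4/m^2).$$
So (6) applies.

The parameter $\theta$ moves by $as_tm^{-1/2}\mathbb E[X_1f]$, and the conditional standard deviation of $Y$ given $X_1$ at most doubles. The bias bound in the new system therefore gives $\mathbb E_\ell\Phi=a\,\mathbb E[f\,c^\top X_1]+O(\eta S)$. Comparing this with (6) proves (ii).

**Part (iii).** By scaling and approximation, assume that $\|k\|_4\le1$, that $k$ never vanishes, and that $v$ and $k$ are constant on the cells of a finite product partition.

We may also assume $|k|\le1/a$. Clipping $k$ at this level changes it by at most $ak^2$, so it changes the left side of (iii) by $O(Sa)$. It does not increase $\|k\|_{(v)}$.

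Put
$$L=a^{-2},\qquad \mu=\frac{a\,vk}{\sqrt m},\qquad p=\frac{\mu^2}{\mu^2+Lv}.$$
Define $Q$ by changing only the law of $\nu$ given $(X_1,\dots,X_t)$. With probability $1-p$, draw it from $\mathcal N(-\mu,1)$. With probability $p$, draw it from $\mathcal N(\mu(1-p)/p,1)$, and call this a *jump*.

The conditional mean of $\nu$ is zero, so $\theta$ is unchanged. Its conditional variance is $1+Lv$. Lemma 2 applies with $\kappa'=(1+L\kappa)/(1+L)<\kappa$. By (4) and (5),
$$\frac{\sqrt{mV_Q(c)}}{s_t}\le\Gamma:=\frac1a\big(\|c^\top X_1\|_{(v)}+\sqrt\kappa\,\zeta\big)+\sqrt2\,S .$$
Thus $\mathbb E_Q\Phi^2\le H\Gamma^2$ and $|\mathbb E_Q\Phi|\le\eta\Gamma=O(Sa^2)$.

Let $J$ be the event that at least one series jumps. Then
$$Q(J)\le m\,\mathbb Ep\le a^4\|k\|_{(v)}^2 .$$
Given $J^c$, the series are independent with density
$$\ell=\frac{1-p}{1-\mathbb Ep}\exp(-\mu\nu-\mu^2/2).$$
We have $|\mu|\le\kappa$, $p\le\mu^2$ and $\mathbb Ep\le1/2$. Hence $\|\ell-1+\mu\nu\|_2=O(\|\mu\|_4^2)=O(a^2/m)$, and (6) applies with $f=-vk$. Consequently,
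$$\mathbb E_Q[\Phi1_J]=\mathbb E_Q\Phi-Q(J^c)\,\mathbb E_\ell\Phi=a\,\mathbb E[vk\,c^\top w_t]+O(Sa^2).$$
On the other hand, Cauchy–Schwarz gives $\mathbb E_Q[\Phi1_J]\le a^2\|k\|_{(v)}\sqrt H\,\Gamma$. Dividing by $a$ yields
$$\mathbb E[vk\,c^\top w_t]\le\sqrt H\,\|k\|_{(v)}\|c^\top X_1\|_{(v)}+O(\zeta+Sa).\qquad∎$$

### A.3 Reduction To The Plane

Let $G\sim\mathcal N(0,I_2)$. Let $\mathcal M$ be the set of matrices $M=\mathbb E[v_0(G)GG^\top]$ with $v_0:\mathbb R^2\to[1,\kappa]$ measurable. Each satisfies $I\preceq M\preceq\kappa I$. Write $|y|_M^2=y^\top My$, $u=(\rho,q)$ and $\Psi(x)=\max\{x,\kappa x\}$.

**Lemma 3.** *For $y=(\rho,\lambda q)$, the quantity*
$$\sup_{M\in\mathcal M}\big(|y|_M^2-H|u|_M^2\big)=\mathbb E\,\Psi\big((y^\top G)^2-H(u^\top G)^2\big)$$
*is nonpositive if and only if (2) holds. It is negative if (2) is strict.*

*Proof.* The equality follows by choosing $v_0$ pointwise. Put $z_\pm=\sqrt Hu\pm y$ and $K=(z_+^\top G)(z_-^\top G)$. The quantity equals $(\kappa-1)\mathbb E\max\{-K,0\}-\mathbb EK$.

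If $z_+$ or $z_-$ vanishes, the quantity is zero and (2) holds with equality. Otherwise, let $\alpha\in[0,\pi]$ be the angle between them. Then $\mathbb EK=|z_+||z_-|\cos\alpha$, and polar coordinates give
$$\frac{\mathbb E\max\{-K,0\}}{|z_+||z_-|}=\frac2\pi\int_0^\alpha\sin x\,\sin(\alpha-x)\,dx=\frac{\sin\alpha-\alpha\cos\alpha}\pi .$$
So the quantity is nonpositive exactly when $\alpha<\pi/2$ and $\tan\alpha-\alpha\le\pi/(\kappa-1)$. This is equivalent to $|\det(z_+,z_-)|\le\tau\,z_+^\top z_-$, and strict inequalities correspond.

Finally, $|\det(z_+,z_-)|=2\sqrt H\rho q|1-\lambda|$ and $z_+^\top z_-=H-\rho^2-\lambda^2q^2$. ∎

The next lemma shows that, in high dimension, the linear part of a safe weight is itself almost safe.

**Lemma 4.** *Let $n\ge2$, let $Z,N\sim\mathcal N(0,I_n)$ be independent, and put $X=\rho Z+qN$. Let $w$ be a random vector with $\|c^\top w\|_2\le B$ for all unit $c$. Suppose that $(w,X)$ satisfies the inequality of Lemma 1(iii), with error $\Delta$, for all functions $v,k$ of $(Z,N)$. Put*
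$$y=\tfrac1n\big(\mathbb E\,w^\top Z,\ \mathbb E\,w^\top N\big).$$
*Then $|y|^2\le\mathbb E|w|^2/n$, and for every $M\in\mathcal M$,*
$$|y|_M\le\sqrt H|u|_M+2\Delta+(\sqrt H+B)\sqrt{3\kappa/n}.$$

*Proof.* The first claim is Bessel's inequality.

For the second, take the polar decomposition $[Z,N]=FR$, where $F\in\mathbb R^{n\times2}$ has orthonormal columns and $R\succeq0$. Then $X=FRu$ and $y=\mathbb E[RF^\top w]/n$. Since $R^2$ is a Wishart matrix, every unit $x\in\mathbb R^2$ satisfies
$$\mathbb E|(R-\sqrt nI)x|^2\le\tfrac1n\,\mathbb E|(R^2-nI)x|^2=3.\tag{7}$$
Hence $y'=\mathbb E[F^\top w]/\sqrt n$ satisfies $|y-y'|\le B\sqrt{3/n}$.

Fix $v_0$, its matrix $M$, and a vector $b$ with $|b|_M=1$. Draw $c\sim\mathcal N(0,I_n)$ independently. For each value of $c$, apply the hypothesis with $v=v_0(F^\top c)$ and $k=b^\top F^\top c$. By homogeneity in $c$, the error term becomes $\Delta\|k\|_4|c|$.

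Given $(Z,N,w)$, the vector $F^\top c$ is standard Gaussian and independent of the centered vector $c-FF^\top c$. Averaging over $c$ therefore gives
$$\mathbb E_c\mathbb E[vk\,c^\top w]=\sqrt n\,b^\top My',\qquad \mathbb E_c\|k\|_{(v)}^2=1,\qquad \mathbb E_c\|c^\top X\|_{(v)}^2=\mathbb E|Ru|_M^2,$$
and $\mathbb E_c\|k\|_4^4\le3$. By Cauchy–Schwarz and (7),
$$\sqrt n\,b^\top My'\le\sqrt H\big(\sqrt n|u|_M+\sqrt{3\kappa}\big)+2\Delta\sqrt n .$$
Maximize over $b$ and add $|y-y'|_M\le B\sqrt{3\kappa/n}$. ∎

### A.4 Completing The Proof

Here $H=1$ and $\eta=1/n$. The symbols $o(1)$ and $O(1)$ refer to $n\to\infty$ with $\kappa,T,\delta$ fixed. They are uniform in $d$, $m$, the system and the estimator.

Fix $t$ with $\pi_t\ge\delta/(2T)$. Lemma 1 gives $\Delta_t=o(1)$ and $\|c^\top w_t\|_2=O(1)$ for unit $c$. Write
$$g_c=c^\top X_1,\qquad h_c=c^\top(w_t-X_1).$$
Since $\|k\|_{(v)}\|g_c\|_{(v)}\le\mathbb E[vkg_c]+\frac12\|k-g_c\|_{(v)}^2$, part (iii) implies
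$$\mathbb E[vk\,h_c]\le\tfrac12\|k-g_c\|_{(v)}^2+\Delta_t\|k\|_4|c| .\tag{8}$$

**Step 1: the estimator imitates OLS in one direction.** The Markov property gives $\mathbb E[X_1\mid X_T]=\mathbb E[\mathbb E[X_1\mid X_t]\mid X_T]$. So $\mathrm{Cov}(\mathbb E[X_1\mid X_t])$ has orthonormal eigenvectors $c_1,\dots,c_n$ with eigenvalues $r_j^2\ge\rho_\kappa^2$. Using independent auxiliary standard Gaussians $G_j$, put
$$Z_j=\frac{\rho_\kappa}{r_j^2}\,\mathbb E[g_{c_j}\mid X_t]+\sqrt{1-\rho_\kappa^2/r_j^2}\;G_j .$$
The vector $X=(g_{c_j})_{j\le n}$ then has the form $\rho_\kappa Z+qN$ required by Lemma 4.

Take $w=(c_j^\top w_t)_{j\le n}$. Part (iii) remains valid when $v$ and $k$ also depend on the $G_j$, by conditioning on them and applying Hölder's inequality. Part (ii) gives $y_1=\rho_\kappa+o(1)$.

By Lemmas 3 and 4, every limit point of the bounded vector $y$ equals $(\rho_\kappa,\lambda q)$ for some $\lambda$ satisfying (2). Since $\rho_\kappa=\tau q$, that inequality reads $2|1-\lambda|\le1-\lambda^2$, which forces $\lambda=1$. Hence
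$$\frac1n\sum_j\mathbb E[g_{c_j}h_{c_j}]=u^\top y-1=o(1).$$
Choose $c_0$ among the $c_j$ with $\mathbb E[g_{c_0}h_{c_0}]\ge-o(1)$.

Apply (8) at $c_0$ with $v=1$ and $k=g_{c_0}+\alpha k'$, where $0<\alpha\le1$ and $\|k'\|_4\le1$. This gives $\alpha\,\mathbb E[k'h_{c_0}]\le\alpha^2/2+o(1)$. Since $\alpha$ is arbitrary, duality yields $\|h_{c_0}\|_{4/3}=o(1)$.

**Step 2: it imitates OLS in every direction.** Fix a unit vector $c$. Apply (8) at $c'=c_0\pm\alpha c$ with $k=g_{c'}$, which gives $\mathbb E[vg_{c'}h_{c'}]\le o(1)$. Now
$$g_{c'}h_{c'}=g_{c'}h_{c_0}\pm\alpha g_{c_0}h_c+\alpha^2g_ch_c .$$
By Step 1 and Hölder's inequality, $\alpha|\mathbb E[vg_{c_0}h_c]|\le O(\alpha^2)+o(1)$. So $\mathbb E[vg_{c_0}h_c]=o(1)$, uniformly in $v$ and $c$.

Take $v=\frac{\kappa+1}2\pm\frac{\kappa-1}2\,\mathrm{sign}(g_{c_0}h_c)$ and subtract the two results. This gives $\mathbb E|g_{c_0}h_c|=o(1)$. For any $K>0$,
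$$\mathbb E|g_ch_c|\le K\,\mathbb E|g_{c_0}h_c|+\|h_c\|_2\|g_c\|_4\,\mathbb P(|g_c|>K|g_{c_0}|)^{1/4}.$$
Both $g_c$ and $g_{c_0}$ are standard Gaussian. The last probability is at most $\mathbb P(|g_c|>\sqrt K)+\mathbb P(|g_{c_0}|<1/\sqrt K)$, which tends to zero as $K\to\infty$. Thus $\mathbb E|g_ch_c|=o(1)$, and
$$\|c^\top w_t\|_2\ge\mathbb E[g_c\,c^\top w_t]\ge1-o(1).$$

The time steps we left out have total weight at most $\delta/2$. Lemma 1(i) gives $\mathrm{rel}(\hat\theta,c)\ge(1-\delta/2)(1-o(1))$, which is at least $1-\delta$ for large $n$. ∎

## B PROOF OF THEOREM 2

**Safety.** Each $W_t$ lies in $\mathcal C$ and depends only on $\mathbf X_1,\dots,\mathbf X_t$. For $t\ge2$, it satisfies $W_t^\top\mathbf X_t=W_{t-1}^\top\mathbf X_t$. Let $\boldsymbol\xi_t=(\xi_{i,t})_{i\le m}$. Since $\mathbf X_{t+1}b_{t+1}=\mathbf X_tb_t+\boldsymbol\xi_t$ and $U^\top\mathbf X_1=I$, telescoping gives
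$$\hat\theta-\theta=\sum_{t=1}^TW_t^\top\boldsymbol\xi_t .$$
The terms are square-integrable martingale differences, so $\hat\theta$ is unbiased.

The conditional covariance $\Omega_t$ of $\boldsymbol\xi_t$ is diagonal. Its entries lie in $[\sigma^2,\kappa\sigma^2]$, where $\sigma^2=b_{t+1}^\top\Sigma_tb_{t+1}$. Therefore
$$\mathrm{Cov}(\hat\theta)=\sum_t\mathbb E[W_t^\top\Omega_tW_t]\preceq H\sum_t\mathbb E[U^\top\Omega_tU]=H\,\mathrm{Cov}(\hat\theta_{\rm OLS}).$$

**Efficiency.** On a Gaussian system,
$$\mathrm{rel}(\hat\theta,c)=\sum_t\pi_t\,\frac{\mathbb E|W_tc|^2}{\mathbb E|Uc|^2}.$$
We have $|W_tc|^2\le H|Uc|^2$, and $m|Uc|^2\to1$ almost surely and in $L^1$. It therefore suffices to bound the almost sure upper limit of $m|W_tc|^2$. For $t=1$ the limit is $1$, as required. Fix $t\ge2$. All limits below are almost sure.

First, $\mathbf X_{t'}^\top(W_t-U)\to0$ for all $t'\ge t$. This follows by induction from $W_1=U$. The matrix $W_t-U$ equals either $W_{t-1}-U$ or
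$$\Pi_t(W_{t-1}-U)-(1-\lambda)(I-\Pi_t)U .$$
The induction hypothesis and the convergence of sample covariances handle the terms containing $W_{t-1}-U$. For the last term, $\mathbf X_{t'}^\top(I-\Pi_t)U\to\mathrm{Cov}(X_{t'},X_1\mid X_t)=0$.

It follows that, for fixed $\lambda$, the $i$th row of $mW_t(\lambda)$ is a linear function of $(x_{i,1},x_{i,t})$ whose coefficients converge to those of
$$w^\lambda=\lambda X_1+(1-\lambda)\,\mathbb E[X_1\mid X_t].$$
For unit $c$, the pair $(c^\top w^\lambda,c^\top X_1)$ has the law of $(y^\top G,u^\top G)$ in Lemma 3, with $\rho=\rho_t(c)<1$. In particular,
$$m|W_t(\lambda)c|^2\to\rho_t(c)^2+\lambda^2(1-\rho_t(c)^2).\tag{9}$$
Forcing $\lambda=0$ at every step shows that the relative risk of LuPTS tends to $\sum_t\pi_t\rho_t(c)^2$.

If $H>1$, then $\bar\lambda_t<1$, because (2) holds for all $\rho$ and all $\lambda\in[0,1]$ with $\sqrt H(1-\lambda)\le\tau(H-1)$. If $H=1$ and $\bar\lambda_t=1$, the required bound follows from $W_t\in\mathcal C$.

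So assume $\bar\lambda_t<\lambda<1$. The right side of (2) minus the left side is strictly concave in $\lambda$, so (2) is strict at $\rho=\rho_t(c)$ for every unit $c$. Membership $W_t(\lambda)\in\mathcal C$ is equivalent to
$$\max_{|c|=1}\ \frac1m\sum_i\Psi\big((mW_t(\lambda)c)_i^2-H(mUc)_i^2\big)\le0 .$$
The summands are continuous in $c$ and in the coefficients. On compact parameter sets they have an integrable quadratic envelope. By the uniform law of large numbers, the left side tends to
$$\max_{|c|=1}\mathbb E\,\Psi\big((c^\top w^\lambda)^2-H(c^\top X_1)^2\big),$$
which is negative by Lemma 3.

Hence the algorithm eventually selects a weight of at most $\lambda$. The two parts of $W_t(\lambda)c$ are orthogonal, so its norm is nondecreasing in $\lambda\ge0$. Apply (9) and let $\lambda\downarrow\bar\lambda_t$. ∎

## C PROOF OF THEOREM 3

We may increase $\eta$ so that it is positive and still tends to zero. Fix $t$ with $\pi_t>0$. Lemma 1 gives $\Delta_t\to0$ and $\|c^\top w_t\|_2^2\le2H/\pi_t$ for unit $c$.

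For $t=1$, part (ii) gives $\|c^\top w_1\|_2\ge1-\Delta_1$, which matches $\rho_1=1$.

For $t\ge2$, homogeneity gives $X_1=\rho_tZ+qN$. Here $Z$ and $N$ are independent standard Gaussian vectors determined by $(X_1,X_t)$, and $Z$ is linear in $X_t$. Apply Lemma 4 with $n=d$ and $w=w_t$. Part (ii) gives $y_1\to\rho_t$.

By Lemmas 3 and 4, every limit point of $y$ equals $(\rho_t,\lambda q)$ for a real solution $\lambda$ of (2). These solutions form an interval containing $1$, so $\lambda^2\ge\lambda_H(\rho_t)^2$. Therefore
$$\liminf\frac{\mathbb E|w_t|^2}d\ge\liminf|y|^2\ge\rho_t^2+\lambda_H(\rho_t)^2(1-\rho_t^2).$$

Finally, $V_P(c)$ is the same for all unit vectors $c$. Averaging Lemma 1(i) over an orthonormal basis gives
$$\frac{\mathrm{MSE}(\hat\theta)}{\mathrm{MSE}(\hat\theta_{\rm OLS})}\ge\frac{m-d-1}m\sum_t\pi_t\frac{\mathbb E|w_t|^2}d ,$$
and the theorem follows. ∎
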